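# COMPLETENESS OF SUPPORT–GRAPH THEORY FOR LAPLACIANS, UP TO A SHARP LOGARITHMIC FACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support–graph theory bounds the support number $\sigma(A,B)$ of two graph Laplacians by combining two local facts: a path supports an edge, and a star supports a clique. We determine how much these facts can prove. Suppose the graph of $B$ is connected and $A$ has $n$ nonzero rows. We show that repeated use of the weighted Clique–Star Lemma always yields a bound of $O(\sigma(A,B)\log n)$. The weights are arbitrary, and $B$ may have any number of additional vertices. Paths alone yield $O(\sigma(A,B)\log^2 n)$. Both factors are attained on expanders, where stars with at most $k\ge2$ leaves lose a factor of order $(\log n)^{1+\log_2(k/(k-1))}$.

The proof rests on an embedding theorem: every $n$-point metric space with Markov type 2 constant $M$ embeds in Euclidean space with distortion $O(M\sqrt{\log n})$. This gives the sharp distortion bound for finite subsets of quadratic Wasserstein space. We also show that any spectral inequality between two Laplacians passes to their interchange processes, with a loss of $O(\log n)$.

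**1. Introduction.** The quality of a preconditioner $B$ for a matrix $A$ is governed by the support numbers $\sigma(A,B)$ and $\sigma(B,A)$, where $\sigma(A,B)$ is the least $\tau$ for which $\tau B-A$ is positive semidefinite (psd). For irregular problems there are no formulas for eigenvectors, and these numbers must be bounded by other means. Boman and Hendrickson [7], building on work of Vaidya, Gremban [13], and Bern et al. [6], assembled a calculus for this purpose. One splits both matrices into pieces, compares the pieces, and chains the comparisons together. For graph Laplacians the pieces are compared by the Congestion–Dilation Lemma and the Clique–Star Lemma.

A basic question about such a calculus is whether it is complete. If $B$ is a good preconditioner, must there be a proof of this fact from the two lemmas? We answer this question for Laplacians. The table gives the worst-case ratio of the best provable bound to the true support number.

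| Permitted steps | Worst-case loss |
|---|---|
| paths support edges | $\Theta(\log^2 n)$ |
| weighted stars support cliques | $\Theta(\log n)$ |
| the same, and cliques may be turned into stars on new vertices | none, in the limit |

The middle row is our main result. In algebraic terms it says that, for some $\tau=O(\sigma(A,B)\log n)$,

$$\tau B-A=ZZ^T,$$

where *each column of $Z$ sums to zero and has only one positive entry*. These are the columns that Gaussian elimination produces on a Laplacian. Thus, up to a logarithmic factor, every spectral inequality between two graphs can be obtained by partial elimination steps and dropped edges.

Several special cases and ingredients are known. Path embeddings are also a standard tool for comparing Markov chains [12]. When $A$ is the complete graph, Kahale [16] showed that the best path bound loses $O(\log^2n)$, and that this is tight. The first row of the table is a straightforward extension of his result by means of Bourgain's theorem [8, 18]. For the complete graph, a logarithmic bound with stars follows by repeatedly squaring a random walk until it mixes; see Alon and Kozma [1], and Naor [20] for a metric counterpart. That argument does not apply to a general $A$, whose edges occur at many scales and need not resemble any power of the walk on $B$.

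We treat the general case by duality, which turns it into a problem about metric spaces. The Clique–Star Lemma becomes Sturm's inequality for spaces of nonnegative curvature [24]. Ohta [23] showed that such spaces have Markov type 2, a notion due to Ball [4]. What we need is that Markov type 2 improves the distortion in Bourgain's theorem from $\log n$ to $\sqrt{\log n}$. Andoni, Naor, and Neiman [2] asked for a bound of this kind, and showed that it would be best possible for Wasserstein space. For subsets of $L_p$ with $p>2$, Naor and Ren [22] obtained distortion $p^3(\log n)^{1/2+o(1)}$. We prove the general bound, which gives $O(\sqrt{p\log n})$ in that case. To our knowledge it is new.

In §2 we define the support numbers that can be proved with stars. In §3 we relate them to graph operations, metrics, and paths. The main results are in §4, and §5 shows that they are sharp. In §6 we ask whether other lemmas would help. Applications outside preconditioning are given in §7.

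**2. Definitions and concepts.** Let $X$ be a finite set of vertices, and let $E^{xy}=(e_x-e_y)(e_x-e_y)^T$. A *Laplacian* is a matrix $A=\sum a_{xy}E^{xy}$ with $a_{xy}\ge0$, where the sum is over unordered pairs. We identify a Laplacian with its weighted graph. Symmetric diagonally dominant M-matrices reduce to this case by adding a ground vertex. Logarithms are natural unless a base is shown. Results of [7] are numbered as in its October 2002 version.

If the preconditioner has extra vertices, we pad $A$ with zeros. Then $\sigma(A,B)$ is the support of $A$ by the Schur complement of $B$ [7, Proposition 6.1].

Let $w\ge0$ be a nonzero vector with $w_v=0$, and let $|w|$ be the sum of its entries. The *star* with center $v$ and its *clique* are the Laplacians

$$S(v,w)=\sum_x w_xE^{vx},\qquad K(w)=\operatorname{diag}(w)-\frac{ww^T}{|w|}.$$

The vertices with $w_x>0$ are the *leaves*. Expanding both sides verifies the following weighted form of the lemma in [13, 6].

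LEMMA 2.1 (Clique–Star). $S(v,w)-K(w)=|w|\,zz^T$, *where* $z=e_v-w/|w|$.

With one leaf, $K(w)=0$. With two leaves, the lemma says that a path of length two supports an edge.

DEFINITION 2.2. *Let $1\le k\le\infty$. A $k$-star vector has sum zero, exactly one positive entry, and at most $k$ negative entries. Let $\mathcal C_k$ be the cone of finite sums of matrices $zz^T$, where $z$ is a $k$-star vector. The $k$-star support number is*

$$\sigma_k(A,B)=\min\{\tau\ge0\mid \tau B-A\in\mathcal C_k\},$$

*or $\infty$ if there is no such $\tau$.*

The cone $\mathcal C_k$ is closed, since it is generated by a compact set of matrices of trace at least one. By Carathéodory's theorem, each of its members is a sum of at most $\binom{|X|}{2}$ terms. The cone $\mathcal C_1$ consists of the Laplacians. Clearly

$$\sigma\le\sigma_\infty\le\dots\le\sigma_3\le\sigma_2\le\sigma_1 .$$

**3. Fundamental properties of star support numbers.** We first check that Definition 2.2 captures the calculus of [7]. Since $\mathcal C_k$ is a convex cone containing all Laplacians, the splitting and triangle inequalities are immediate.

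PROPOSITION 3.1. *For Laplacians, whenever the terms on the right are finite,*

$$\sigma_k\Big(\sum_iA_i,\sum_iB_i\Big)\le\max_i\sigma_k(A_i,B_i),\qquad \sigma_k(A,C)\le\sigma_k(A,B)\,\sigma_k(B,C).$$

Hence no argument built from these rules and stars with at most $k$ leaves can prove a bound below $\sigma_k$. Conversely, every larger bound has such a proof. A *$k$-move* takes a star $S(v,w)$ with at most $k$ leaves, whose edge weights do not exceed those of the current graph, and replaces it by $K(w)$. Each move is one use of splitting and Lemma 2.1.

PROPOSITION 3.2. *Let $B$ be connected and $k\ge2$. If $\tau>\sigma_k(A,B)$, then finitely many $k$-moves turn $\tau B$ into $A$.*

*Proof.* Write $\tau=\tau_0+\epsilon$ with $\tau_0=\sigma_k(A,B)$. By Lemma 2.1, $\tau_0B-A=\sum_j(S_j-K_j)$ for finitely many stars with at most $k$ leaves.

Divide $\epsilon B$ into equal parts, one for each pair of vertices. In each part, delete all but one path joining the pair, and reduce that path to an edge by 2-moves. After further deletions, $\epsilon B$ has become a complete graph $J$ with some uniform weight $\delta>0$.

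Now perform $N$ rounds. In each round, replace $S_j/N$ by $K_j/N$ for every $j$. After $i$ rounds the graph is

$$J+(1-i/N)\tau_0B+(i/N)A,$$

whose weights are all at least $\delta$. One round removes $O(1/N)$ from any edge, so all moves are legal when $N$ is large. Finally, delete $J$. ∎

Next we describe the dual cone. Let $q$ be a symmetric function on $X\times X$ with zero diagonal. For a matrix $L=\sum l_{xy}E^{xy}$ with real coefficients, put $\langle q,L\rangle=\sum l_{xy}q(x,y)$. We call $q$ *$k$-admissible* if

$$\sum_{x,y}p_xp_y\,q(x,y)\le2\sum_xp_x\,q(v,x)\tag{3.1}$$

for every $v$ and every probability vector $p$ with at most $k$ nonzero entries outside $v$. Double sums $\sum_{x,y}$ run over ordered pairs. We allow a metric to vanish on distinct points.

PROPOSITION 3.3 (Duality). *For $\tau\ge0$, we have $\sigma_k(A,B)\le\tau$ if and only if $\langle q,A\rangle\le\tau\langle q,B\rangle$ for all $k$-admissible $q$. Furthermore, $q$ is 2-admissible if and only if $q=d^2$ for a metric $d$.*

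*Proof.* Every linear functional on symmetric matrices with zero row sums has the form $\langle q,\cdot\rangle$. For $z=e_v-p$,

$$\langle q,zz^T\rangle=-\frac12\sum_{x,y}z_xz_yq(x,y)=\sum_xp_xq(v,x)-\frac12\sum_{x,y}p_xp_yq(x,y).$$

So the $k$-admissible functions form the dual of the closed cone $\mathcal C_k$, and the first claim follows.

With one leaf, (3.1) says that $q\ge0$. With two leaves, it says that

$$q(x,y)\le\frac{q(v,x)}{1-s}+\frac{q(v,y)}{s}\qquad(0<s<1).$$

The infimum of the right side is $\big(\sqrt{q(v,x)}+\sqrt{q(v,y)}\big)^2$, which gives the second claim. ∎

We can now identify the best congestion–dilation bound. A *path splitting* writes $A=\sum_j\alpha_jE^{x_jy_j}$, where pairs may repeat. It assigns to term $j$ a path from $x_j$ to $y_j$ with positive weights $b_{jf}$, such that $\sum_jb_{jf}\le b_f$ on each edge $f$ of $B$. By [7, Propositions 2.5 and 9.3], its *value*

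$$\max_j\sum_f\frac{\alpha_j}{b_{jf}}$$

is an upper bound on $\sigma(A,B)$.

PROPOSITION 3.4. *If $B$ is connected, then the infimum of the values of all path splittings is $\sigma_2(A,B)$.*

*Proof.* For any metric $d$, the triangle and Cauchy–Schwarz inequalities give

$$\alpha_jd(x_j,y_j)^2\le\Big(\sum_f\frac{\alpha_j}{b_{jf}}\Big)\sum_fb_{jf}\,d(f)^2 .$$

Summing over $j$ and using Proposition 3.3 shows that every value is at least $\sigma_2(A,B)$.

For the converse, consider an edge $e$ of $A$, a path in $B$ joining its ends, and positive numbers $s_f$ on this path that sum to one. The associated *load vector* has entries $a_e/s_f$ on the path and zeros on the other edges of $B$. Let $\mathcal K$ be the sum over $e$ of the convex hulls of these load vectors, plus the nonnegative orthant. If $\tau>0$ and $\tau b\in\mathcal K$, then dividing the loads by $\tau$ gives a path splitting of value $\tau$.

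Suppose $\tau>0$ is below the infimum. Then $\tau b\notin\mathcal K$, so there is a nonzero $y\ge0$ with $\tau y^Tb\le\inf_{u\in\mathcal K}y^Tu$. Let $d$ be the shortest path metric for the lengths $\sqrt{y_f}$. Since $\inf_s\sum y_f/s_f=(\sum\sqrt{y_f})^2$, we get

$$\tau\,y^Tb\le\langle d^2,A\rangle\le\sigma_2(A,B)\langle d^2,B\rangle\le\sigma_2(A,B)\,y^Tb .$$

As $y^Tb>0$, it follows that $\tau\le\sigma_2(A,B)$. ∎

The same limit applies to norm estimates that ignore signs. Let $A=UU^T$ and $B=VV^T$ be the factorizations with one column per edge, and suppose $VW=U$. Multiplying the column for $e=\{x,y\}$ by the vector $d(x,\cdot)$ gives

$$\sqrt{a_e}\,d(e)\le\sum_f|W_{fe}|\sqrt{b_f}\,d(f).$$

Hence $\sigma_2(A,B)\le\|\,|W|\,\|_2^2$, where $|W|$ is taken entrywise. In particular, both bounds in [7, Theorem 9.5] are at least $\sigma_2(A,B)$.

**4. Main support results.** The purpose of this section is to prove the following theorem.

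THEOREM 4.1 (Completeness). *There is an absolute constant $C$ with the following property. If $A$ and $B$ are Laplacians, $B$ is connected, and $A$ has $n\ge2$ nonzero rows, then*

$$\sigma_\infty(A,B)\le C\,\sigma(A,B)\log n,\qquad \sigma_2(A,B)\le C\,\sigma(A,B)\log^2n .$$

The proof has three steps. We show that random walks spread slowly in an admissible metric. We use this to build a Euclidean map that separates points at one scale. Finally we combine the scales.

For $k\ge2$, define

$$\theta_k=1+\log_2\frac{k}{k-1},\qquad\theta_\infty=1 .$$

Let $\pi$ be a positive probability vector. A stochastic matrix $P$ is *reversible* if $\pi_xP_{xy}=\pi_yP_{yx}$. For such a matrix, put

$$\phi(P)=\sum_{x,y}\pi_xP_{xy}\,q(x,y).$$

For $k=\infty$, the next lemma is the doubling argument of [23, 1].

LEMMA 4.2. *If $q$ is $k$-admissible with $2\le k\le\infty$, and $P$ is reversible, then $\phi(P^2)\le2^{\theta_k}\phi(P)$.*

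*Proof.* By reversibility,

$$\phi(P^2)=\sum_v\pi_v\sum_{x,y}P_{vx}P_{vy}\,q(x,y).$$

If $k=\infty$, apply (3.1) to row $v$ of $P$. Otherwise, apply it to the empirical distribution of $k$ independent samples from that row, and take expectations. The left side of (3.1) then acquires the factor $1-1/k$, and $2/(1-1/k)=2^{\theta_k}$. ∎

For a Laplacian $L$ and $\Pi=\operatorname{diag}(\pi)$, the *heat kernel* $P_t=\exp(-t\Pi^{-1}L)$ is stochastic and reversible.

DEFINITION 4.3. *Let $M\ge1$. A metric $d$ on $X$ is $M$-diffusive if, for every Laplacian $L$, every positive probability vector $\pi$, and every $t>0$,*

$$\sum_{x,y}\pi_xP_t(x,y)\,d(x,y)^2\le2M^2t\,\langle d^2,L\rangle .$$

COROLLARY 4.4. *If $q$ is $\infty$-admissible, then $\sqrt q$ is a 1-diffusive metric.*

*Proof.* It is a metric by Proposition 3.3. Lemma 4.2 gives $\phi(P_t)\le2^j\phi(P_{t/2^j})$ for all $j$. As $j\to\infty$, the right side tends to $2t\langle q,L\rangle$. ∎

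The next lemma is the key step. We color the points and record the color that a random walker sees after some time. The entropy of this color is bounded, so at some moment it must be growing slowly. At that moment the square roots of the color probabilities have small energy. The link between entropy growth and energy is a familiar one; see [5] for its use with harmonic functions and [14] for electrical flows.

Let $D(x,r)$ denote the closed ball of radius $r$ about $x$.

LEMMA 4.5 (One scale). *Let $d$ be $M$-diffusive and let $r>0$. Color $X$ from a palette of $m\ge2$ colors. Let $\mathcal P$ be a set of pairs $\{x,y\}$ for which no color occurs in both $D(x,r)$ and $D(y,r)$. Then there are Euclidean unit vectors $F(x)$ such that*

$$\|F(x)-F(y)\|\ge1\quad\text{on }\mathcal P,$$

$$\|F(x)-F(y)\|\le\frac{16M\sqrt{\log m}}{r}\,d(x,y)\quad\text{for all }x,y\in X.$$

*Proof.* Put $\Lambda=256M^2(\log m)/r^2$. Let $\mathcal G$ be the set of functions $g(x,y)=\|F(x)-F(y)\|^2$ that arise from unit vectors. It is compact and convex, being an affine image of the psd matrices with unit diagonal. We seek $g\in\mathcal G$ with $g\ge1$ on $\mathcal P$ and $g\le\Lambda d^2$ everywhere.

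Suppose there is none. By strict separation, there are weights $a_{xy}\ge0$ on $\mathcal P$ and a Laplacian $L=\sum l_{xy}E^{xy}$ such that

$$\sum_{\mathcal P}a_{xy}\big(g(x,y)-1\big)+\Lambda\langle d^2,L\rangle-\langle g,L\rangle<0\qquad\text{for all }g\in\mathcal G.\tag{4.1}$$

Taking $g=0$ shows that $a\neq0$. We scale so that $\sum_{\mathcal P}a_{xy}=1$, and the same choice of $g$ gives

$$\langle d^2,L\rangle<1/\Lambda.\tag{4.2}$$

Let $\mu_x=\frac12\sum_ya_{xy}$, which defines a probability vector. Let $\pi$ be the average of $\mu$ and the uniform distribution. Then $\pi>0$ and $\mu\le2\pi$. Using the heat kernel of $L$ and $\pi$, define

$$f_c(t,x)=\sum_{y\text{ of color }c}P_t(x,y),\qquad F_t(x)=\Big(\sqrt{f_c(t,x)}\Big)_c .$$

The $F_t(x)$ are unit vectors, so they define some $g_t\in\mathcal G$. We will find a $t$ for which $g_t$ violates (4.1).

Consider the entropy

$$H(t)=-\sum_x\pi_x\sum_cf_c(t,x)\log f_c(t,x).$$

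It is continuous, $H(0)=0$, and $H(t)\le\log m$. On each connected component of $L$, the function $f_c$ either vanishes identically or is positive for all $t>0$. We omit the vanishing terms. Since $\Pi\,\partial_tf_c=-Lf_c$, for $t>0$ we have

$$H'(t)=\sum_c\sum_{\{x,y\}}l_{xy}\big(f_c(t,x)-f_c(t,y)\big)\big(\log f_c(t,x)-\log f_c(t,y)\big)\ge4\langle g_t,L\rangle .$$

Here we used $(\alpha-\beta)(\log\alpha-\log\beta)\ge4(\sqrt\alpha-\sqrt\beta)^2$, which is the Cauchy–Schwarz inequality for $\int_\beta^\alpha u^{-1/2}du$. By the mean value theorem, $H'(t)\le1$ for some $t\in(0,\log m)$. Fix this $t$. Then

$$\langle g_t,L\rangle\le1/4.\tag{4.3}$$

Next, let $\epsilon_x=\sum_{y\notin D(x,r)}P_t(x,y)$. By Markov's inequality, Definition 4.3, and (4.2),

$$\sum_x\mu_x\epsilon_x\le2\sum_x\pi_x\epsilon_x\le\frac{4M^2t\,\langle d^2,L\rangle}{r^2}\le\frac1{64}.$$

Take $\{x,y\}\in\mathcal P$, and let $I$ be the set of colors in $D(x,r)$. Then $\sum_{c\notin I}f_c(t,x)\le\epsilon_x$ and $\sum_{c\in I}f_c(t,y)\le\epsilon_y$. Applying Cauchy–Schwarz on $I$ and on its complement gives

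$$F_t(x)^TF_t(y)\le\sqrt{\epsilon_x}+\sqrt{\epsilon_y}.$$

Consequently,

$$\sum_{\mathcal P}a_{xy}\,g_t(x,y)\ge2-4\sum_x\mu_x\sqrt{\epsilon_x}\ge2-4\sqrt{1/64}=\frac32 .$$

Together with (4.3), this shows that the left side of (4.1) is at least $1/4$ at $g_t$, a contradiction. ∎

Giving every point its own color would cost $\log n$ in squared distance at each scale. Instead we use only as many colors as the local growth of the metric requires, so that the costs telescope. Charging each scale to local growth is the idea behind measured descent [17] and its successors [3, 10].

THEOREM 4.6 (Embedding). *There is an absolute constant $C$ with the following property. Let $d$ be an $M$-diffusive metric on a finite set $X$, and let $T\subseteq X$ have $n\ge2$ points. Then there is a map $G$ from $X$ to a Euclidean space such that*

$$\|G(x)-G(y)\|^2\ge d(x,y)^2\qquad(x,y\in T),$$

$$\|G(x)-G(y)\|^2\le CM^2(\log n)\,d(x,y)^2\qquad(x,y\in X).$$

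*Proof.* Let $\nu(x,r)=|T\cap D(x,r)|$. For $r=2^i$ with $i\in\mathbb Z$, and for integers $j\ge0$, define

$$\rho(x,r)=\log_2\frac{\nu(x,32r)}{\nu(x,r)}\quad(x\in T),\qquad T_{rj}=\{x\in T\mid 2^j\le\rho(x,r)<2^{j+1}\}.$$

Only finitely many of the sets $T_{rj}$ are nonempty. We construct one map for each of these.

*The coloring.* Put $m=2^{2^{j+1}}$. Let $Y$ be a maximal subset of $T_{rj}$ whose pairwise distances exceed $2r$. Order $Y$ by decreasing $\nu(\cdot,r)$. Consider $z\in Y$ together with its predecessors at distance at most $24r$. Their balls of radius $r$ are disjoint and lie in $D(z,32r)$, and each contains at least $\nu(z,r)$ points of $T$. So there are at most $2^{\rho(z,r)}<m$ of them, counting $z$. We can therefore color $Y$ greedily with the colors $1,\dots,m-1$ so that distinct points within distance $24r$ get different colors.

Give each point of $X$ within $3r$ of $Y$ the color of a nearest point of $Y$. Give all other points the color $0$.

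Suppose $x\in T_{rj}$ and $8r<d(x,y)\le16r$. Since $x$ is within $2r$ of $Y$, every color in $D(x,r)$ belongs to a point of $Y$ within $4r$ of $x$. Every color in $D(y,r)$ is $0$ or belongs to a point of $Y$ within $4r$ of $y$. Two such points of $Y$, one near $x$ and one near $y$, are distinct and at most $24r$ apart. Hence the two balls share no color. Let $F_{rj}$ be the map given by Lemma 4.5 for all these pairs.

*The map.* Define

$$\psi_{rj}(x)=\max\{0,\ r/2-d(x,T_{rj})\},\qquad G_{rj}(x)=\psi_{rj}(x)F_{rj}(x),$$

and let $G$ be the orthogonal direct sum of the $G_{rj}$.

*The lower bound.* Let $x,y\in T$ with $d(x,y)>0$, and choose $r$ with $8r<d(x,y)\le16r$. We may assume $\nu(x,r)\le\nu(y,r)$. The balls $D(x,r)$ and $D(y,r)$ are disjoint subsets of $D(x,32r)$, so $\rho(x,r)\ge1$. Thus $x\in T_{rj}$ for some $j$.

For this $j$ we have $F_{rj}(x)^TF_{rj}(y)\le1/2$. With $\alpha=\psi_{rj}(x)=r/2$ and $\beta=\psi_{rj}(y)\ge0$, we get

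$$\|G(x)-G(y)\|^2\ge\alpha^2+\beta^2-\alpha\beta\ge\frac34\alpha^2\ge\frac{3}{4096}\,d(x,y)^2.\tag{4.4}$$

*The upper bound.* The function $\psi_{rj}$ is 1-Lipschitz and at most $r/2$. Also $\log m\le2^{j+1}$. Hence for all $x,y\in X$,

$$\|G_{rj}(x)-G_{rj}(y)\|\le\big(1+8M\,2^{(j+1)/2}\big)d(x,y)\le13M\,2^{j/2}\,d(x,y).\tag{4.5}$$

Call $(r,j)$ *active* at $x$ if $\psi_{rj}(x)>0$. The left side of (4.5) vanishes unless $(r,j)$ is active at $x$ or at $y$.

Fix $x$, and let $h(s)=\log_2\max\{1,\nu(x,s)\}$. This function is nondecreasing, with values in $[0,\log_2n]$. If $(r,j)$ is active at $x$, then some $z\in T_{rj}$ lies within $r/2$ of $x$. Thus $D(x,r/2)\subseteq D(z,r)$ and $D(z,32r)\subseteq D(x,64r)$. Since $\nu(z,r)\ge1$, it follows that

$$2^j\le\rho(z,r)\le h(64r)-h(r/2).$$

For fixed $r$, the sum of $2^j$ over the active $j$ is at most twice its largest term. Therefore

$$\sum_{(r,j)\text{ active at }x}2^j\le2\sum_{i\in\mathbb Z}\big(h(2^{i+6})-h(2^{i-1})\big)\le14\log_2n .$$

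The same holds at $y$. Summing the squares of (4.5) gives

$$\|G(x)-G(y)\|^2\le169\cdot28\,M^2(\log_2n)\,d(x,y)^2 .$$

In view of (4.4), a constant multiple of $G$ has the required properties. ∎

*Proof of Theorem 4.1.* Let $T$ index the nonzero rows of $A$, and let $q$ be $\infty$-admissible. By Corollary 4.4, Theorem 4.6 applies to $\sqrt q$ with $M=1$. Let $g_1,g_2,\ldots\in\mathbb R^X$ be the coordinates of $G$. Every edge of $A$ has both ends in $T$, so

$$\langle q,A\rangle\le\sum_ig_i^TAg_i\le\sigma(A,B)\sum_ig_i^TBg_i\le C\sigma(A,B)(\log n)\langle q,B\rangle .$$

Proposition 3.3 now gives the first bound.

If $q$ is only 2-admissible, then $\sqrt q$ is a metric. Bourgain's theorem [8, 18] gives a Euclidean map that does not contract distances on $T$ and has Lipschitz constant $O(\log n)$. Its coordinates are scaled distances to subsets of $T$, so the Lipschitz bound holds on all of $X$. The same computation gives the second bound. ∎

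**5. Example: Expanders.** We now show that neither bound can be improved. There is a constant $\lambda>0$ such that, for every large even $n$, some 3-regular graph on $n$ vertices has second Laplacian eigenvalue at least $\lambda$; see [15]. Let $B$ be its Laplacian, and let $A$ be the complete graph with weights $1/n$. Then $1/6\le\sigma(A,B)\le1/\lambda$ and $\sigma(B,A)\le6$. So $B$ preconditions $A$ with bounded condition number.

We need an elementary inequality.

LEMMA 5.1. *If $1\le\theta\le2$ and $\alpha,\beta\ge0$, then*

$$(\alpha+\beta)^\theta\le\alpha^\theta+\beta^\theta+(2^\theta-2)(\alpha\beta)^{\theta/2}.$$

*Proof.* The case $\alpha\beta=0$ is trivial. Otherwise we may take $\alpha=e^s$ and $\beta=e^{-s}$ with $s\ge0$. Equality holds at $s=0$, so it suffices to show that $(2\cosh s)^\theta-2\cosh\theta s$ is nonincreasing. This amounts to

$$(2\cosh s)^{\theta-1}\sinh s\le\sinh\theta s\qquad(s>0).$$

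The two sides agree at $\theta=1$ and $\theta=2$. The logarithm of the left side is affine in $\theta$, and that of the right side is concave. ∎

THEOREM 5.2. *For the pair above and all $2\le k\le\infty$,*

$$\frac16\Big(\log_2\frac n6\Big)^{\theta_k}\le\sigma_k(A,B)\le\frac13\Big(\frac{12}{\lambda}\log2n\Big)^{\theta_k}.$$

*Proof.* Write $\theta=\theta_k$, and let $d$ be the graph distance in $B$. We claim that $q=d^\theta$ is $k$-admissible. For $k=\infty$, this follows by averaging $d(x,y)\le d(x,v)+d(v,y)$.

For finite $k$, fix $v$ and $p$ as in (3.1), and put $u_x=d(v,x)^{\theta/2}$. Since $2^\theta-2=2/(k-1)$, Lemma 5.1 gives

$$\sum_{x\ne y}p_xp_yq(x,y)\le2\sum_xp_xu_x^2-2\sum_x(p_xu_x)^2+\frac2{k-1}\sum_{x\ne y}(p_xu_x)(p_yu_y).$$

At most $k$ of the numbers $p_xu_x$ are nonzero. By Cauchy–Schwarz, the last two terms therefore have a nonpositive sum, which proves the claim.

A ball of radius $r$ has at most $3\cdot2^r$ vertices. So from any vertex, at least half of the vertices are farther away than $\log_2(n/6)$. Hence

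$$\langle q,A\rangle\ge\frac n4\Big(\log_2\frac n6\Big)^\theta,\qquad\langle q,B\rangle=\frac{3n}2,$$

and Proposition 3.3 gives the lower bound.

For the upper bound, let $P=I-B/6$ and let $\pi$ be uniform. Let $t$ be the least power of two with $t\ge(6/\lambda)\log2n$. The nontrivial eigenvalues of $P^t$ lie in $[0,1/(2n)]$, so all its entries are at least $1/(2n)$. For any $k$-admissible $q$, Lemma 4.2 gives

$$\frac{\langle q,A\rangle}{n}\le\phi(P^t)\le t^\theta\phi(P)=t^\theta\,\frac{\langle q,B\rangle}{3n}.$$

Since $t\le(12/\lambda)\log2n$, the result follows from Proposition 3.3. ∎

The cases $k=2$ and $k=\infty$ match Theorem 4.1. For $k=3$, the star–triangle transformation, the loss on this example has order $(\log n)^{\log_23}$.

**6. Other support lemmas.** One might hope to remove the logarithm by adding more lemmas about small subgraphs. We show that even the collection of *all* valid inequalities on a bounded number of vertices gains very little. The metric in the proof follows Charikar, Makarychev, and Makarychev [11].

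PROPOSITION 6.1. *Fix $k\ge2$. There is a constant $c_k>0$ such that, for infinitely many $n$, there are connected Laplacians $A,B$ of order $n$ with $\sigma(A,B)\le1$ and the following property. If $\tau B-A=ZZ^T$, where each column of $Z$ is an $\infty$-star vector or has at most $k$ nonzeros, then*

$$\tau\ge c_k\frac{\log n}{\log\log n}.$$

*Proof.* By [19], there are arbitrarily large 6-regular graphs with girth $\Omega(\log n)$ and second Laplacian eigenvalue at least $6-2\sqrt5>1$. Let $B$ be one of them, with graph distance $d$, and let $A$ be as in §5. Choose an integer $R=\Theta_k(\log n)$ such that $k^2R$ is below the girth and each ball of radius $R$ has at most $n/2$ vertices. Define $\eta\in(0,1)$ by $\eta^R=1/(kR)$, and put

$$q(x,y)=1-\eta^{\min\{d(x,y),R\}}+1/R\qquad(x\ne y).$$

This is a concave nondecreasing transform of $d$, so it is a metric. As in §5, it is therefore $\infty$-admissible.

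Let $z$ be a column of $Z$ with at most $k$ nonzeros. It sums to zero, because $ZZ^T$ has zero row sums. On the support of $z$, join every two points at distance at most $R$ by a shortest path. The resulting graph has fewer than $k^2R$ edges, so it is a forest. Let $d'$ be its distance, which is infinite between components.

The matrix $(\eta^{d'(x,y)})$ is psd. Indeed, its entries are the probabilities that $x$ and $y$ remain connected when each edge is kept independently with probability $\eta$. On the support of $z$, it differs from $(\eta^{\min\{d(x,y),R\}})$ by at most $\eta^R$ in each entry. Hence

$$2\langle q,zz^T\rangle=\sum_{x,y}z_xz_y\,\eta^{\min\{d(x,y),R\}}+\frac{\|z\|^2}{R}\ge\Big(\frac1R-k\eta^R\Big)\|z\|^2=0 .$$

It follows that $\langle q,A\rangle\le\tau\langle q,B\rangle$. Now $q\ge1$ on pairs farther apart than $R$, while $q\le(1+\log kR)/R$ on edges of $B$. Thus $\tau\ge R/(12(1+\log kR))$. ∎

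The situation changes if a proof may create vertices. A *reverse move* takes a clique $K(w)$ whose weights do not exceed those of the current graph, and replaces it by $S(v,w)$ for a new vertex $v$.

PROPOSITION 6.2. *Let $B$ be connected. Then $\sigma(A,B)$ is the infimum of those $\tau$ for which finitely many $\infty$-moves and reverse moves turn $\tau B$ into $A$, with all new vertices isolated at the end.*

*Proof.* Minimize the quadratic form of the current graph over the values at the new vertices. By Lemma 2.1, an ordinary move does not increase this minimum, and a reverse move leaves it unchanged. So any such $\tau$ is at least $\sigma(A,B)$.

Conversely, $\sigma(A,B)B-A$ is a sum of matrices $zz^T$, where each $z\neq0$ has sum zero. Write $z=z_+-z_-$ in terms of its positive and negative parts, and let $c>0$. A reverse move turns $K(cz_++cz_-)$ into a star. Two ordinary moves turn that star into $K(cz_+)+K(cz_-)$ and isolate its center. Since $|z_+|=|z_-|$,

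$$K(cz_++cz_-)-K(cz_+)-K(cz_-)=\frac{c\,zz^T}{\|z\|_1}.$$

With $c=\|z\|_1/N$, these three moves subtract $zz^T/N$ and need only $O(1/N)$ weight on each edge. The proof of Proposition 3.2 now applies for every $\tau>\sigma(A,B)$. ∎

**7. Extensions to other energies.** A proof by stars remains valid wherever the Clique–Star Lemma holds. We give two applications.

**7.1. The interchange process.** Place $n$ distinct labels on the $n$ vertices of a graph. Let $R^{xy}$ be the permutation matrix of order $n!$ that exchanges the labels at $x$ and $y$. For $A=\sum a_{xy}E^{xy}$, define

$$\widehat A=\sum a_{xy}(I-R^{xy}).$$

This is the Laplacian of the *interchange process*. The octopus inequality of Caputo, Liggett, and Richthammer [9] states that $\widehat{S(v,w)}-\widehat{K(w)}$ is psd for every weighted star. Alon and Kozma [1] used it to compare a graph with the complete graph. We can now compare any two graphs.

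COROLLARY 7.1. *If $A$ and $B$ are Laplacians of order $n\ge2$ and $B$ is connected, then*

$$\sigma(A,B)\le\sigma(\widehat A,\widehat B)\le C\,\sigma(A,B)\log n .$$

*Proof.* For the first inequality, use vectors that depend only on the position of one label. For the second, the octopus inequality says that the linear map $L\mapsto\widehat L$ sends $\mathcal C_\infty$ to psd matrices. Thus $\sigma(\widehat A,\widehat B)\le\sigma_\infty(A,B)$, and Theorem 4.1 applies. ∎

**7.2. Euclidean distortion.** A metric space has *Markov type 2* with constant $M\ge1$ if

$$\mathbb E\,d(\xi_0,\xi_j)^2\le M^2j\;\mathbb E\,d(\xi_0,\xi_1)^2$$

for every $j$ and every stationary reversible Markov chain $(\xi_j)$ on finitely many of its points [4].

COROLLARY 7.2. *Let $n\geq2$. Any $n$ points of a space with Markov type 2 constant $M$ embed in Euclidean space with distortion $O(M\sqrt{\log n})$. The distortion is*

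*(i) $O(\sqrt{p\log n})$ for subsets of $L_p$, $2\le p<\infty$;*

*(ii) $O(\sqrt{\log n})$ for subsets of an Alexandrov space of nonnegative curvature, or of the quadratic Wasserstein space over a Euclidean space of any dimension.*

*Proof.* Given $L$ and $\pi$, the matrix $P=I-\epsilon\Pi^{-1}L$ is stochastic and reversible for small $\epsilon>0$. With $q=d^2$, it has $\phi(P)=2\epsilon\langle d^2,L\rangle$. The heat kernel $P_t$ is the expectation of $P^j$ when $j$ is Poisson with mean $t/\epsilon$. Hence Markov type 2 with constant $M$ implies that $d$ is $M$-diffusive, and Theorem 4.6 applies.

Part (i) follows from the bound $M\le4\sqrt{p-1}$ of Naor, Peres, Schramm, and Sheffield [21].

For (ii), it suffices by Corollary 4.4 to verify (3.1) for $q=d^2$. In nonnegative curvature this is Sturm's inequality [24]. For Wasserstein space, realize the measures by random vectors on one probability space, with each leaf optimally coupled to the center. Inequality (3.1) holds pointwise for squared Euclidean distances, by Lemma 2.1. After taking expectations, the right side consists of squared Wasserstein distances, and the terms on the left dominate theirs. ∎

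The order in (ii) is best possible. Andoni, Naor, and Neiman [2] constructed $n$-point subsets of the quadratic Wasserstein space over $\mathbb R^3$ that require distortion $\Omega(\sqrt{\log n})$.

**8. Summary and future work.** For Laplacians, the lemmas of support–graph theory can prove every true support bound to within $O(\log n)$, and this factor is sharp. Paths alone lose a second logarithm in the worst case. Additional lemmas on a bounded number of vertices improve the worst case by at most a factor of order $\log\log n$.

We have not determined the worst case for a fixed $k\ge3$. Our results place it between $(\log n)^{\theta_k}$ and $\log^2n$, and we conjecture that the lower value is correct. Our proof shows that a factor $Z$ exists, but does not give a fast method for finding one. A sparse factor would be useful, since it certifies a bound on a preconditioner by a single matrix identity. Finally, Theorem 5.2 shows that nonnegative combinations of octopus inequalities cannot remove the logarithm from Corollary 7.1. We do not know whether another argument can.
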